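# ESTIMATING ADDITIVE AND MULTIPLICATIVE HAZARD COMPONENTS AMONG EXPONENTIALLY MANY MARKERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many markers a nonparametric additive or multiplicative hazard model can contain before one component can no longer be estimated, at a point, as well as if the others were known. We assume that the hazard is bounded above and below and that the total variations of its components have a bounded sum. The component of interest has smoothness $r$, and the exposure has a density in that coordinate which is bounded above and below. The other markers may vary in time and depend on one another arbitrarily. With $d$ markers and $n$ individuals, the oracle can be matched uniformly for the time component if and only if $\log d=o(n^{1/(2r+1)})$. For a marker component, when the exposure density also has smoothness $r$, the necessary and sufficient condition is $\log d=o(n^{1/(4r+1)})$. We find the minimax rates beyond these limits and, when $d\ge n^2$, for every smoothness of the exposure.

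*Key words and phrases.* Additive model, balancing weights, counting process, frailty, minimax lower bound, oracle efficiency, proportional hazards.

## 1. Introduction

Let an individual with a $d$-dimensional marker process $Z$ have hazard $\alpha(t,Z(t))$ at time $t$. Writing $x=(x_0,\dots,x_d)=(t,z)$, suppose that either

$$\alpha(x)=c_A+\sum_{l=0}^d g_l(x_l)\qquad\text{or}\qquad \alpha(x)=c_M\prod_{l=0}^d h_l(x_l). \tag{1}$$

Linton, Nielsen and van de Geer (2003) estimated the components by marginal integration followed by finitely many backfitting steps. They obtained the rate $n^{-r/(2r+1)}$ and the asymptotic variance of an oracle who knows the other components. In their theory the hazard and the exposure are positive and have $r$ derivatives, and $d+1<(2r+1)/3$. We ask how far this restriction on $d$ can be relaxed by any method.

For fixed $d$, the restriction is avoided by smooth backfitting; see Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) and Bischofberger, Hiabu, Mammen and Nielsen (2023). For growing $d$, Guilloux, Lemler and Taupin (2016) give risk bounds for the baseline in a sparse Cox model. In additive regression, Gregory, Mammen and Wahl (2021) prove oracle equivalence under sparsity and compatibility conditions, and Guo and Zhang (2019) treat a derivative at a point using a model for the conditional law of the covariate of interest. These papers give sufficient conditions. We know of no earlier result that locates the dimension at which oracle efficiency in (1) becomes impossible.

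We keep the bounds on the hazard fixed as $d$ grows, and we bound the sum of the total variations of the components. The second requirement is of $\ell_1$ type. It follows from the first when each component is monotone, unimodal or U-shaped. Let the exposure be bounded above and below, with smoothness $s\ge0$, in the coordinate $x_j$ of interest. We show that the minimax rate for the $j$th component at a point is

$$n^{-r/(2r+1)}+\Big(\frac{\log 2d}{n}\Big)^{\rho/(2\rho+1)},\qquad 
\rho=\begin{cases}\infty,& j=0,\\ \max\{r,\,2s+\tfrac12\},& j\ge1,\end{cases} \tag{2}$$

provided that $\log 2d\le n$ and either $\rho>r$ or $d\ge n^2$. For $\rho=\infty$ the exponent is $1/2$.

When $\rho>r$, the oracle can be matched uniformly, in bias as well as variance, exactly when the second term of (2) is negligible. For $r=s=2$ this means $\log d=o(n^{1/5})$ for time and $\log d=o(n^{1/9})$ for a marker. Time and the markers, which play the same role in the fixed-dimensional results, therefore have different limits. No component is required to vanish, and no eigenvalue condition or model for the exposure is used.

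Our estimator takes a backfitting step first and then removes its bias by a marginal integration. The integration uses balancing weights, an idea taken from Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Two further devices are needed. We balance separately at each instant, which keeps the weights predictable. For a marker, we also estimate the bias with a second bandwidth, which produces the index $2s+1/2$.

The lower bounds use priors on a hidden set of coordinates, as in Cai and Guo (2017). The closest result is that of Bradic, Chernozhukov, Newey and Zhu (2019), who obtain the bound $(\log d/n)^{1/2}$ for a regression coefficient at the degree of approximate sparsity of an $\ell_1$ ball. Localized perturbations of a nuisance function are used in fixed dimension by Kennedy, Balakrishnan, Robins and Wasserman (2024). Ferrere, Gamboa and Loubes (2026) use a sine, as we do, to keep a high-dimensional density bounded. Our example for the time component rests on the frailty selection effect of Vaupel, Manton and Stallard (1979).

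## 2. The hazard model with many markers

### 2.1. The counting process formulation

We observe independent and identically distributed triples $(N_i,Y_i,Z_i)$, $i\le n$, on the time interval $[0,1]$. The at-risk indicator $Y_i\in\{0,1\}$ and the marker $Z_i\in[0,1]^d$ are predictable, and $Z_i$ is seen while $Y_i=1$. Put $X_i(t)=(t,Z_i(t))\in\mathcal X=[0,1]^{d+1}$. The counting process $N_i$ has intensity $\alpha(X_i(t))Y_i(t)$, and $M_i$ is the associated martingale.

The empirical occurrence and exposure measures are

$$\widehat{\mathcal O}(f)=\frac1n\sum_{i=1}^n\int_0^1 f(X_i(t))\,dN_i(t),\qquad 
\widehat{\mathcal E}(f)=\frac1n\sum_{i=1}^n\int_0^1 f(X_i(t))Y_i(t)\,dt .$$

The exposure measure $\mathcal E$ is the expectation of $\widehat{\mathcal E}$.

### 2.2. Separable models and estimands

We normalize (1) by $\int_0^1g_l=0$ or $\int_0^1h_l=1$, and we suppose that it is known which model holds. Fix $j$. Write $x=(u,v)$ with $u=x_j$, and likewise $X_i=(U_i,V_i)$. Let $\theta$ be $g_j$ or $h_j$. The estimand is $\theta(u_0)$ for a fixed $u_0\in(0,1)$. Put $\tau=\min\{u_0,1-u_0\}/2$.

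With $A(v)=\int_0^1\alpha(u,v)\,du$, we have

$$\alpha(u,v)=A_0(v)+A_1(v)\theta(u),$$

where $(A_0,A_1)$ equals $(A,1)$ in the additive model and $(0,A)$ in the multiplicative model. Also $\alpha=\Phi(\eta)$, where $\Phi$ is the identity or the exponential, and $\eta$ is a constant plus $\sum_l\eta_l(x_l)$ with $\int_0^1\eta_l=0$.

### 2.3. Assumptions

For $r>0$ let $p=\lceil r\rceil-1$, and let $[f]_r$ be the Hölder constant of $f^{(p)}$ with exponent $r-p$. Let $H(r,L)$ consist of the functions on $[0,1]$ for which $[f]_r$ and $|f|,\dots,|f^{(p)}|$ are at most $L$. Let $H(0,L)$ consist of the measurable functions bounded by $L$. Fix $r>0$, $s\ge0$ and $L\ge6$.

**(A1)** We have $1/L\le\alpha\le L$ on $\mathcal X$. The $\eta_l$ are continuous, and their total variations have sum at most $L$.

**(A2)** The function $\eta_j$ belongs to $H(r,L)$.

**(A3)** For some probability measure $\nu$, we have $\mathcal E(du,dv)=e(u,v)\,du\,\nu(dv)$, where $1/L\le e\le L$ and $e(\cdot,v)\in H(s,L)$ for every $v$.

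The oscillation of $\eta$ on the cube is the sum of the oscillations of the $\eta_l$. Hence, if each component has a bounded number of monotone pieces, the bounds on $\alpha$ imply the variation bound with a constant free of $d$. The measure $\nu$ is unknown and may be singular. When it is Lebesgue measure, $e$ is the exposure function of Linton, Nielsen and van de Geer (2003).

Let $\mathcal H$ be the convex set of functions $\eta$ allowed by (A1) and (A2). Let $\mathcal P_d$ be the set of laws satisfying (A1)–(A3). Throughout, $d\ge1$, $\log 2d\le n$, and

$$\lambda=(\log 2d)^{1/2}n^{-1/2},\qquad \varepsilon_n=n^{-r/(2r+1)},\qquad \delta_n=\lambda^{2\rho/(2\rho+1)} .$$

The positive constants $c,C,n_0$ depend only on $r,s,L,u_0$ and the kernels below.

## 3. Estimation

We take $n=3m$, discarding at most two individuals.

### 3.1. Oracle estimation

Let $k$ be a bounded probability density on $[-1,1]$, and let $0<b\le\tau$. With $y=(u-u_0)/b$, put $k_b(u)=k(y)/b$ and $q(u)=(1,y,\dots,y^p)^\top$. For a weight function $\omega(v)$, consider the local polynomial equations $\Gamma\beta=Q$, where

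$$\Gamma=\widehat{\mathcal E}(k_bqq^\top\omega A_1),\qquad 
Q=\widehat{\mathcal O}(k_bq\,\omega)-\widehat{\mathcal E}(k_bq\,\omega A_0). \tag{3}$$

The estimate is the first coordinate of $\Gamma^{-1}Q$, truncated to $[-2L^2,2L^2]$. It is set to zero if $\Gamma$ is singular.

The oracle estimator $\widetilde\theta^o$ uses the true $A$ and the weight $\omega^o$, where $\omega^o(v)=1/\alpha(u_0,v)$ in the additive model and $\omega^o=1$ in the multiplicative model. It is a local polynomial version of the local likelihood oracle of Linton, Nielsen and van de Geer (2003), with the likelihood weight held at its true value.

### 3.2. Feasible estimation

Divide the sample into three groups of size $m$. A subscript on $\widehat{\mathcal O}$ or $\widehat{\mathcal E}$ denotes an average over one group.

*The pilot.* Let $\Psi(y)=\int_0^y\Phi$. Choose $\widehat\eta$ from a countable uniformly dense subset of $\mathcal H$ so as to minimize, to within $1/n$, the convex criterion

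$$\eta'\mapsto\widehat{\mathcal E}_2(\Psi(\eta'))-\widehat{\mathcal O}_2(\eta'). \tag{4}$$

Put $\widehat\alpha=\Phi(\widehat\eta)$ and $\widehat A(v)=\int_0^1\widehat\alpha(u,v)\,du$. Let $\omega(v)=1/\widehat\alpha(u_0,v)$ in the additive model and $\omega=1$ in the multiplicative model.

When (3) is formed from group 1, the unknown $A$ enters only through the numbers

$$I(\kappa)=\widehat{\mathcal E}_1(\kappa\,\omega A),\qquad \kappa(u)=k_b(u)\{(u-u_0)/b\}^i,\quad 0\le i\le 2p .$$

Replacing $A$ by $\widehat A$ would be one backfitting step. We correct this replacement separately for each $\kappa$.

*The integrating measure.* Let $K$ be a bounded function on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Given a second bandwidth $b'\in[0,\tau]$, let $\bar\kappa$ be the convolution of $\kappa$ with $K(\cdot/b')/b'$. If $b'=0$, let $\bar\kappa=\kappa$. From group 3, define a signed measure on the slice $\{x_0=t\}$ by

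$$\widehat T_t(f)=\begin{cases}
\displaystyle\frac1m\sum_{i\in\text{group }3}\int_0^1 Y_i(u)\,\bar\kappa(u)\,\omega(Z_i(u))\,f(t,Z_i(u))\,du,& j=0,\\[3mm]
\displaystyle\frac1m\sum_{i\in\text{group }3}Y_i(t)\,\bar\kappa(U_i(t))\,\omega(V_i(t))\int_0^1f(u,V_i(t))\,du,& j\ge1 .
\end{cases} \tag{5}$$

*The balancing weights.* Let $\mathcal S$ be the class of functions $1(x_l\le y)$ with $0\le l\le d$ and $y$ rational. For a finite signed measure $\mu$ put

$$\|\mu\|_*=\sup_{\phi\in\mathcal S}|\mu(\Phi'(\widehat\eta)\phi)| .$$

At each time $t$, choose weights with $|w_i(t)|\le L^3\|\bar\kappa\|_1$ to minimize $\|\mu_t-\widehat T_t\|_*$, where

$$\mu_t(f)=\frac1m\sum_{i\in\text{group }1}w_i(t)Y_i(t)f(X_i(t)).$$

This is a convex problem, and we take its solution of least Euclidean norm. That solution is a measurable function of $t$, the current values $(Y_i(t),X_i(t))$ in group 1, and the other two groups. It is therefore predictable when groups 2 and 3 are regarded as known at time zero. Set

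$$\widehat I(\kappa)=\widehat{\mathcal E}_1(\kappa\,\omega\widehat A)+\frac1m\sum_{i\in\text{group }1}\int_0^1w_i(t)\{dN_i(t)-\widehat\alpha(X_i(t))Y_i(t)\,dt\}. \tag{6}$$

*The estimator.* Form (3) from group 1, with each $I(\kappa)$ replaced by $\widehat I(\kappa)$. Repeat with the groups permuted cyclically, and let $\widehat\Gamma,\widehat Q$ be the averages of the three results. Our estimator $\widetilde\theta$ is the first coordinate of $\widehat\Gamma^{-1}\widehat Q$, with the conventions of Section 3.1.

## 4. Asymptotic properties

All results hold in both models. Let

$$R_{n,d}=\inf_T\sup_{P\in\mathcal P_d}E_P|T-\theta(u_0)|,$$

where the infimum is over all estimators.

**Theorem 1.** *Let $n\ge n_0$.*

*(a) We have $R_{n,d}\le C(\varepsilon_n+\delta_n)$. This bound is attained by $\widetilde\theta$ with the following bandwidths.*

| Case | $b$ | $b'$ |
|---|---|---|
| $j=0$ | $\tau n^{-1/(2r+1)}$ | $0$ |
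| $j\ge1,\ \rho>r$ | $\tau n^{-1/(2r+1)}$ | $\tau\lambda^{1/(2s+1)}$ |
| $j\ge1,\ \rho=r$ | $\tau\lambda^{2/(2r+1)}$ | $0$ |

*(b) We have $R_{n,d}\ge c\,\varepsilon_n$. If $\rho>r$ or $d\ge n^2$, then $R_{n,d}\ge c(\varepsilon_n+\delta_n)$.*

In particular, uniformly consistent estimation is possible if and only if $\log d=o(n)$.

Linton, Nielsen and van de Geer (2003) suggested that, with local polynomials, continuity of the exposure would probably suffice in their fixed-dimensional theory. For the time component, Theorem 1 needs no smoothness of the exposure. For a marker, however, $s\le r/2-1/4$ rules out the oracle rate as soon as $d\ge n^2$. When $j\ge1$, $s\le r/2-1/4$ and $d<n^2$, our two bounds differ by a factor of order at most $(\log n)^{r/(2r+1)}$. We do not close that gap.

We next record the distribution of the oracle. Let $k_{\rm eq}$ be the equivalent kernel of the local polynomial fit of degree $p$ with kernel $k$.

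**Theorem 2.** *Let $n^{1/(2r+1)}b\to\gamma\in(0,\infty)$. Along any sequences $d=d_n$ and $P_n\in\mathcal P_d$, there are numbers $\sigma_n\asymp\varepsilon_n$ and $B_n$, with $|B_n|\le Cb^r[\theta]_r$, such that*

$$\{\widetilde\theta^o-\theta(u_0)-B_n\}/\sigma_n\Rightarrow N(0,1). \tag{7}$$

*If $s>0$, then $nb\,\sigma_n^2$ differs by $o(1)$ from*

$$\frac{\|k_{\rm eq}\|_2^2}{\int (e/\alpha)(u_0,v)\,\nu(dv)}\qquad\text{or}\qquad
\frac{\|k_{\rm eq}\|_2^2\,h_j^2(u_0)}{\int(\alpha e)(u_0,v)\,\nu(dv)} \tag{8}$$

*in the additive and multiplicative models, respectively.*

These are the oracle variances in equation (20) of Linton, Nielsen and van de Geer (2003), for the kernel $k_{\rm eq}$. The next theorem says exactly when the oracle can be reproduced.

**Theorem 3.** *Suppose that $\rho>r$; that is, $j=0$ or $s>r/2-1/4$. Let $d=d_n$ and $n^{1/(2r+1)}b\to\gamma\in(0,\infty)$. There exist estimators $T_n$ such that*

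$$\sup_{P\in\mathcal P_d}P\big(|T_n-\widetilde\theta^o|>y\,\varepsilon_n\big)\to0\qquad\text{for every }y>0 \tag{9}$$

*if and only if*

$$\log d=o\big(n^{(1-r/\rho)/(2r+1)}\big). \tag{10}$$

*Under (10), the estimator $\widetilde\theta$, with $b'$ as in Theorem 1, satisfies (9) and hence (7).*

The exponent in (10) is $1/(2r+1)$ for time. For a marker with $s=r$ it is $1/(4r+1)$. The source of the difference can be seen in (5). A fixed proportion of the sample contributes exposure to a short time window, whereas a narrow marker window may be visited by only a few individuals.

## 5. Least favorable models

The lower bounds need only time-constant markers, right censoring, and nuisance effects that are linear or log-linear. In this section, failure and censoring are conditionally independent given $Z$, and follow-up ends at time 1. The data on one individual are $Z$, the exit time $\widetilde T$, and a label $D$. Here $D=1$ for failure, $D=-1$ for censoring before time 1, and $D=0$ otherwise.

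Let $a>0$ be a small constant and $J$ a positive integer. For $S\subset\{2,\dots,d\}$ with $|S|=J$, put

$$W=J^{-1/2}\sum_{l\in S}(2z_l-1),\qquad G=aJ^{-1/2}W .$$

Let $\xi=G$ in the additive model and $\xi=\exp(G)/E_0\exp(G)-1$ in the multiplicative model. Here $E_0$ is expectation under a law $P_0$, specified below, for which $Z$ is uniform on $[0,1]^d$. Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$.

### 5.1. A marker component: local confounding

Take $j=1$, without loss of generality. Put

$$b_*=J^{-2/(2\rho+1)},\qquad \chi(u)=a\,b_*^{(2\rho-1)/4}\,\psi\Big(\frac{u-u_0}{\tau b_*}\Big),\qquad c_1=E_0(\xi\sin W).$$

Under $P_S$ the marker has density $f_S=1+\chi(u)\sin W$. The hazard is given by

$$2\alpha_S=1+\xi-c_1\chi(u)\qquad\text{or}\qquad 2\alpha_S=\frac{1+\xi}{1+c_1\chi(u)} \tag{11}$$

in the two models, and the censoring hazard is $1-\alpha_S$. Under $P_0$ both hazards equal $1/2$.

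Under $P_S$, the dip in the hazard near $u_0$ is exactly offset by a local shift in the distribution of the markers in $S$.

### 5.2. The time component: hidden frailty

Take $j=0$. Let $\varphi(t)=t$ if $u_0\ne1/2$, and $\varphi(t)=t^2/2$ if $u_0=1/2$. In either case $\varphi(u_0)\ne\int_0^1\varphi$.

Under $P_S$ the marker is uniform, the hazard is $\alpha_S=(1+\xi)/2$, and the censoring hazard is $\{1-(1-\varphi'(t))\xi\}/2$. Under $P_0$ the pair $(\widetilde T,D)$ has the same marginal law as under $P_S$, but is independent of $Z$. That marginal law does not depend on $S$.

For $u_0\neq1/2$ the censoring hazard is identically $1/2$. The necessity of (10) for the time component then holds even when the markers are known to be independent and uniform, and censoring is independent with a known law.

## APPENDIX

We write $\|\cdot\|$ for the norm of $L_2(\nu)$, and $|\cdot|$ for Euclidean and operator norms. For bounded nonrandom $f$, the Cauchy–Schwarz inequality and the martingale isometry give

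$$\operatorname{var}\widehat{\mathcal E}(f)\le \mathcal E(f^2)/n,\qquad E\{\widehat{\mathcal O}(f)-\widehat{\mathcal E}(\alpha f)\}^2=\mathcal E(\alpha f^2)/n. \tag{12}$$

The same holds within a group, with $m$ in place of $n$.

### Preliminary results

**Lemma 1.** *(a) For $\eta'\in\mathcal H$ and any finite signed measure $\mu$ on $\mathcal X$,*
$$|\mu(\eta')|\le2L\sup_{\phi\in\mathcal S}|\mu(\phi)|.$$

*(b) Let $(\zeta_i,X_i)$, $i\le m$, be independent and identically distributed in $\mathbb R\times\mathcal X$. Let $\epsilon_i$ be independent random signs, independent of these pairs. Then both*

$$E\sup_{\phi\in\mathcal S}\Big|\frac1m\sum_i\epsilon_i\zeta_i\phi(X_i)\Big|\quad\text{and}\quad E\sup_{\phi\in\mathcal S}\Big|\frac1m\sum_i\zeta_i\phi(X_i)-E\zeta_1\phi(X_1)\Big|$$

*are at most $C\lambda(E\zeta_1^2)^{1/2}$.*

*Proof.* The function $\eta_l'(x_l)-\eta_l'(1)$ is the uniform limit, as $N\to\infty$, of

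$$\sum_{i=1}^{N-1}\{\eta'_l(i/N)-\eta'_l((i+1)/N)\}\,1(x_l\le i/N).$$

The absolute coefficients, summed over $i$ and $l$, total at most $L$. Since $|\eta'(1,\dots,1)|\le L$ and the constant 1 belongs to $\mathcal S$, (a) follows.

For (b), condition on the pairs and order them by the $l$th coordinate. The supremum over thresholds in that coordinate is bounded by the largest absolute partial sum of the $\epsilon_i\zeta_i$. By the inequalities of Lévy and Hoeffding, this exceeds $y$ with probability at most $4\exp\{-y^2/(2\sum\zeta_i^2)\}$. A union bound over $l$, integration in $y$ and Jensen's inequality give the first bound. Symmetrization gives the second. ∎

**Lemma 2.** *We have $E\,\mathcal E\{(\widehat\eta-\eta)^2\}\le C\lambda$ and $E\|\widehat A-A\|^2\le C\lambda$. If $\lambda\to0$, then $E\|\omega-\omega^o\|\to0$ uniformly over $\mathcal P_d$.*

*Proof.* The expectation of (4) at $\eta'$ exceeds its expectation at $\eta$ by

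$$\mathcal E\{\Psi(\eta')-\Psi(\eta)-\Phi(\eta)(\eta'-\eta)\}\ge \mathcal E\{(\eta'-\eta)^2\}/(2L).$$

For the first assertion it therefore suffices to bound by $C\lambda$ the expected supremum over $\mathcal H$ of each centered term in (4).

Since the intensity is at most $L$,

$$P(N_1(t)\ge i)\le L\int_0^tP(N_1(y)\ge i-1)\,dy .$$

By induction, $P(N_1(1)\ge i)\le L^i/i!$. Split $\widehat{\mathcal O}_2$ according to the rank $i$ of the jump within each individual. Apply Lemma 1 with $\zeta=1(N(1)\ge i)$ and $X$ the location of that jump. The occurrence term is then at most $C\lambda\sum_i(L^i/i!)^{1/2}\le C\lambda$.

For the exposure term, fix $t$ and symmetrize. The contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] states that applying 1-Lipschitz maps vanishing at zero to the coordinates multiplies the expected supremum of an absolute Rademacher sum by at most two. On $[-L,L]$, the maps $y\mapsto Y_i(t)\Psi(y)$ are $C$-Lipschitz and vanish at zero. Lemma 1 now gives the bound $C\lambda$, which we integrate over $t$.

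The second assertion follows from Jensen's inequality and $e\ge1/L$.

Only the additive model matters for the third. There $\widehat\eta-\eta=(\widehat\eta_j-\eta_j)+(\widehat A-A)$ is an orthogonal decomposition under $du\,\nu(dv)$. Hence $E\int(\widehat\eta_j-\eta_j)^2\,du\le C\lambda$. As $H(r,L)$ is bounded and equicontinuous, $E|\widehat\eta_j(u_0)-\eta_j(u_0)|\to0$ uniformly. Finally,

$$|\omega-\omega^o|\le L^2\{|\widehat A-A|+|\widehat\eta_j(u_0)-\eta_j(u_0)|\}. \qquad ∎$$

**Lemma 3.** *Let $\ell=1$ if $j=0$, and $\ell=\max\{b,b'\}$ if $j\ge1$. Then $E|\widehat I(\kappa)-I(\kappa)|\le C\Delta_n$, where*

$$\Delta_n=\Big(\frac{\lambda}{nb}\Big)^{1/2}+\lambda^{1/2}(b')^s\,1(b'>0)+\lambda\,\ell^{-1/2}.$$

*Proof.* We work conditionally on group 2 until the last step. Young's inequality gives $\|\bar\kappa\|_1\le C$ and $\|\bar\kappa\|_2\le C\max\{b,b'\}^{-1/2}$.

*Step 1: population weights.* Put

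$$w^*(u,v)=\frac{\omega(v)}{e(u,v)}\int_0^1\bar\kappa(u')e(u',v)\,du' .$$

Then $|w^*|\le L^3\|\bar\kappa\|_1$. Let $T_t$ be the expectation of $\widehat T_t$. In both cases of (5), Fubini's theorem gives

$$\int_0^1T_t(f)\,dt=\int\bar\kappa(u)\,\omega(v)\Big\{\int_0^1f(u',v)\,du'\Big\}\,\mathcal E(du,dv)=\mathcal E(w^*f) \tag{13}$$

for bounded measurable $f$. Apply (13) to $f$ multiplied by an arbitrary indicator function of time. It follows that

$$T_t(f)=E\{Y_1(t)\,(w^*f)(X_1(t))\}\qquad\text{for almost every }t,$$

where individual 1 is taken from group 1. Since $\mathcal S$ is countable, this holds simultaneously for all $f=\Phi'(\widehat\eta)\phi$ with $\phi\in\mathcal S$.

*Step 2: the imbalance.* Let $\mu_t^*$ be $\mu_t$ computed with the admissible weights $w^*(X_i(t))$. By Step 1 and Lemma 1, $E\|\mu_t^*-T_t\|_*\le C\lambda$ for almost every $t$. The minimizing property of the weights gives

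$$\|\mu_t-T_t\|_*\le\|\mu^*_t-T_t\|_*+2\|\widehat T_t-T_t\|_* .$$

To bound the last term, apply Lemma 1 for each fixed value of the integration variable $u$ in (5). This gives

$$E\|\widehat T_t-T_t\|_*\le\begin{cases}C\lambda\|\bar\kappa\|_1,& j=0,\\ C\lambda\,[E\{Y_1(t)\bar\kappa^2(U_1(t))\}]^{1/2},& j\ge1.\end{cases}$$

The integral of the second bound over $t$ is at most $C\lambda\,\mathcal E(\bar\kappa^2)^{1/2}\le C\lambda\|\bar\kappa\|_2$. Hence

$$E\int_0^1\|\mu_t-T_t\|_*\,dt\le C\lambda\,\ell^{-1/2}. \tag{14}$$

*Step 3: the correction.* The last term of (6) equals

$$\frac1m\sum_i\int_0^1w_i\,dM_i+\int_0^1\mu_t(\alpha-\widehat\alpha)\,dt .$$

The weights are bounded and predictable, so the martingale term has mean absolute value at most $Cn^{-1/2}\le C\lambda$.

Write $\alpha-\widehat\alpha=\Phi'(\widehat\eta)(\eta-\widehat\eta)+R$, where $|R|\le C(\eta-\widehat\eta)^2$. Lemma 1(a) gives

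$$|(\mu_t-T_t)\{\Phi'(\widehat\eta)(\eta-\widehat\eta)\}|\le4L\|\mu_t-T_t\|_* .$$

Because $w_i$ and $w^*$ are bounded, both $E\int|\mu_t(R)|\,dt$ and $|\int T_t(R)\,dt|$ are at most $C\mathcal E(|R|)$. By (13),

$$\int_0^1T_t(\alpha-\widehat\alpha)\,dt=\mathcal E\{\bar\kappa\,\omega(A-\widehat A)\}.$$

By (14), the last term of (6) therefore differs from $\mathcal E\{\bar\kappa\,\omega(A-\widehat A)\}$, in mean absolute value, by at most

$$C\lambda\,\ell^{-1/2}+C\,\mathcal E\{(\widehat\eta-\eta)^2\}.$$

*Step 4: returning to $\kappa$.* If $b'>0$, then (A3) and Taylor's theorem give $|\int(\bar\kappa-\kappa)(u)e(u,v)\,du|\le C(b')^s$ for every $v$. Hence

$$|\mathcal E\{(\bar\kappa-\kappa)\,\omega(A-\widehat A)\}|\le C(b')^s\|A-\widehat A\| .$$

For every $b'$, (12) gives

$$E|(\widehat{\mathcal E}_1-\mathcal E)\{\kappa\,\omega(A-\widehat A)\}|\le C(nb)^{-1/2}\|A-\widehat A\|.$$

Now $\widehat I(\kappa)-I(\kappa)$ is the last term of (6) minus $\widehat{\mathcal E}_1\{\kappa\,\omega(A-\widehat A)\}$. Combine the bounds, average over group 2 and apply Lemma 2. ∎

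The next two lemmas concern the lower bounds. Put $O=(Z_1,\widetilde T,D)$.

**Lemma 4.** *Under $P_0$, let $Z_2,\dots,Z_d$ be independent uniform variables, independent of $O$. Suppose that $dP_S/dP_0=1+F(O,Z_S)$, where $F$ is the same for all $S$, is symmetric in its last $J$ arguments, and satisfies*

$$E_0(F\mid O)=0,\qquad E_0F^2\le1/J. \tag{15}$$

*Let $\bar P$ be the average of $P_S^n$ over all $S$. If $n\ge n_0$, $d\ge n^2$ and $2/\lambda\le J\le3\sqrt n$, then $\chi^2(\bar P,P_0^n)\le Cd^{-1/4}$.*

*Proof.* Let $S,S'$ be independent and uniformly distributed, and put $N=|S\cap S'|$. Conditionally on $O$, take the orthogonal decomposition of Hoeffding (1948) of $F$ into functions of subsets of the coordinates $Z_S$. The term of order zero vanishes. By symmetry, all terms of order $i$ have the same second moment, say $\pi_i$. Therefore

$$0\le E_0\{F(O,Z_S)F(O,Z_{S'})\}=\sum_{i\ge1}\binom Ni\pi_i\le\frac NJ\sum_{i\ge1}\binom Ji\pi_i\le\frac N{J^2}.$$

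It follows that $1+\chi^2(\bar P,P_0^n)\le E\,y^N$, where $y=\exp(n/J^2)\le(2d)^{1/4}$. Since $E\binom Ni\le\binom Ji\{J/(d-1)\}^i$, expansion in powers of $y-1$ gives

$$E\,y^N\le\exp\{J^2y/(d-1)\}.$$

Finally, $J^2\le9n\le9d^{1/2}$. ∎

**Lemma 5.** *If the constant $a$ is small enough, the laws in Sections 5.1 and 5.2 belong to $\mathcal P_d$ and have the structure required in Lemma 4. The estimand has a common value $\theta_*$ under the $P_S$, and its value $\theta_0$ under $P_0$ satisfies*

$$|\theta_*-\theta_0|\ge cJ^{-2\rho/(2\rho+1)}. \tag{16}$$

*If $\rho>r$ and $J\to\infty$, then $[\theta]_r\to0$ under all these laws.*

*Proof.* Within this proof, constants do not depend on $a$. We have $|G|\le a$, $E_0\sin W=0$, $E_0W^2=1/3$ and $E_0W^4\le1/3$. Hence

$$E_0(W\sin W)\ge E_0W^2-E_0W^4/6>1/4 .$$

Also $E_0\xi=0$ and $|\xi-G|\le C(G^2+E_0G^2)$, so that $E_0(\xi-G)^2\le Ca^4/J$. For small $a$ it follows that

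$$|\xi|\le Ca,\qquad E_0\xi^2\asymp a^2/J,\qquad c_1\asymp aJ^{-1/2}. \tag{17}$$

The components $\eta_l$, $l\in S$, are linear, and their variations sum to at most $2a$. All failure and censoring hazards lie in $[1/4,3/4]$.

*The marker example.* The two hazards sum to one. The exposure is thus $f_S(z)\exp(-t)$, with $\nu$ equal to Lebesgue measure, and it lies in $[1/6,3/2]$. Since $(2\rho-1)/4\ge s$, we have $\chi\in H(s,Ca)$. This gives (A3).

By (17) and the identity $J^{-1/2}=b_*^{(2\rho+1)/4}$,

$$c_1\chi(u_0)\asymp a^2b_*^\rho .$$

Each of the functions $c_1\chi$, $\log(1+c_1\chi)$ and $(1+c_1\chi)^{-1}-1$ has $i$th derivative bounded by $Ca^2b_*^{\rho-i}$, for $0\le i\le p+1$. Each therefore belongs to $H(r,Ca^2b_*^{\rho-r})$ and has variation at most $Ca^2$. As $\rho\ge r$, this proves (A1), (A2) and the last assertion of the lemma.

Because $\int\chi\le2\tau\chi(u_0)\le\chi(u_0)/2$, normalization of (11) gives

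$$g_1(u_0)\le-\frac{c_1\chi(u_0)}4\qquad\text{or}\qquad h_1(u_0)\le\frac{1+c_1\chi(u_0)/2}{1+c_1\chi(u_0)},$$

where the second bound uses Jensen's inequality. The values under $P_0$ are 0 and 1. This proves (16).

The likelihood ratio is $f_S\{1+D(2\alpha_S-1)\}$. By the definition of $c_1$, in both models,

$$E_0(f_S\mid Z_1)=E_0(2\alpha_Sf_S\mid Z_1)=1 .$$

Hence $E_0(F\mid O)=0$. Moreover,

$$E_0F^2\le C\Big(\int\chi^2+E_0\xi^2\Big)\le Ca^2\big(b_*^{(2\rho+1)/2}+J^{-1}\big)=2Ca^2/J,$$

which gives (15) for small $a$.

*The time example.* Under $P_S$ the exposure is $\exp\{-t-\varphi(t)\xi/2\}$. Under $P_0$ it is the average of this function over $z$. Both satisfy (A3) for small $a$. The hazard under $P_S$ is constant in time, while that under $P_0$ is

$$\alpha_0(t)=\tfrac12\{1+\Lambda(\varphi(t)/2)\},\qquad \Lambda(y)=\frac{E_0\{\xi\exp(-y\xi)\}}{E_0\exp(-y\xi)} .$$

Up to sign, $\Lambda^{(i)}(y)$ is the cumulant of order $i+1$ of $\xi$ under an exponentially tilted law. Thus $\Lambda(0)=0$, $\Lambda'(0)=-E_0\xi^2$, and

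$$|\Lambda^{(i)}(y)|\le Ca^{i-1}E_0\xi^2\qquad(0\le y\le1,\ 1\le i\le p+2).$$

With (17), this gives (A1), (A2) and $[\theta]_r\le C/J$. It also gives

$$\alpha_0(u_0)-\int_0^1\alpha_0=-\frac{E_0\xi^2}4\Big\{\varphi(u_0)-\int_0^1\varphi+O(a)\Big\},$$

which proves (16) with $\rho=\infty$.

Here $1+F$ is the conditional density of $(\widetilde T,D)$ given $\xi$, divided by its average over $\xi$. Densities are taken with respect to Lebesgue measure for $D=\pm1$ and a unit mass for $D=0$. Hence $E_0(F\mid O)=0$. The conditional density is bounded below and is Lipschitz in $\xi$, uniformly in $(\widetilde T,D)$. So $|F|\le C(|\xi|+E_0|\xi|)$, and (17) gives (15). ∎

### Proof of Theorem 1

(a) In both models $\theta\in H(r,C)$. Let $q^\top\beta^*$ be its Taylor polynomial at $u_0$. Then $|\beta^*|\le C$, the first coordinate of $\beta^*$ is $\theta(u_0)$, and

$$|\theta-q^\top\beta^*|\le Cb^r[\theta]_r\qquad\text{on the support of }k_b. \tag{18}$$

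For a bounded nonrandom $\omega$, let $\Gamma_i(\omega)$ and $Q_i(\omega)$ be given by (3) for group $i$, with the true $A$. Put $\Gamma^*(\omega)=E\Gamma_i(\omega)$ and

$$\begin{aligned}\Xi_i(\omega)&=Q_i(\omega)-\Gamma_i(\omega)\beta^*\\
&=\{\widehat{\mathcal O}_i(k_bq\,\omega)-\widehat{\mathcal E}_i(\alpha k_bq\,\omega)\}+\widehat{\mathcal E}_i\{k_bq\,\omega A_1(\theta-q^\top\beta^*)\}.\end{aligned}$$

These quantities are linear in $\omega$. By (12), (18) and (A3),

$$\begin{gathered}E|\Xi_i(\omega)|\le C\|\omega\|\{(nb)^{-1/2}+b^r\},\\ E|\Gamma_i(\omega)-\Gamma^*(\omega)|\le C\|\omega\|(nb)^{-1/2},\qquad |\Gamma^*(\omega)|\le C\|\omega\|.\end{gathered} \tag{19}$$

If $\omega\ge1/L$, the eigenvalues of $\Gamma^*(\omega)$ are at least some constant $c_0>0$.

Let $\omega_i$ be the estimated weight used with group $i$, and let $\bar\omega$ be the average of the three. Since $\omega_i$ is independent of group $i$, the bounds (19) apply to it conditionally. Lemma 3 gives

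$$\begin{gathered}E\Big|\widehat Q-\widehat\Gamma\beta^*-\frac13\sum_i\Xi_i(\omega_i)\Big|\le C\Delta_n,\\ E|\widehat\Gamma-\Gamma^*(\bar\omega)|\le C\{\Delta_n+(nb)^{-1/2}\}.\end{gathered} \tag{20}$$

On the event $|\widehat\Gamma-\Gamma^*(\bar\omega)|\le c_0/2$, we have $|\widetilde\theta-\theta(u_0)|\le C|\widehat Q-\widehat\Gamma\beta^*|$. Off that event, use the truncation and Markov's inequality. This yields

$$E|\widetilde\theta-\theta(u_0)|\le C\{b^r+(nb)^{-1/2}+\Delta_n\}.$$

For $j=0$, the right side is at most $C(\varepsilon_n+\lambda)$. In the second row of the table, $\lambda^{1/2}(b')^s$ and $\lambda(b')^{-1/2}$ are both of order $\lambda^{(4s+1)/(4s+2)}=\delta_n$. In the third row, every term is at most $C\lambda^{2r/(2r+1)}=C\delta_n$.

(b) Suppose that two laws of the sample, or two mixtures of such laws, are at total variation distance at most $1/2$, and that the estimand takes a single value under each. Then the minimax absolute error is at least a quarter of the difference between the two values.

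First take uniform markers and censoring hazard $1-\alpha$. Compare $2\alpha=1$ with

$$2\alpha=1+a\,\varepsilon_n\,\psi\{n^{1/(2r+1)}(u-u_0)/\tau\}.$$

For small $a$, both laws belong to $\mathcal P_d$ in either model. The chi-squared divergence for one individual is at most $a^2/n$, and the estimands differ by at least $ca\varepsilon_n$. Thus $R_{n,d}\ge c\,\varepsilon_n$.

If $d\ge n^2$, take $J=\lceil2/\lambda\rceil$, so that $J\le3/\lambda\le3\sqrt n$. Lemmas 4 and 5 give $R_{n,d}\ge c\,\delta_n$. If $d<n^2$ and $\rho>r$, then $\delta_n\le C\varepsilon_n$, and the first bound suffices. ∎

### Proof of Theorem 2

Let $\iota=(1,0,\dots,0)^\top$ and $f=\iota^\top\Gamma^*(\omega^o)^{-1}k_bq\,\omega^o$. By (19),

$$\begin{aligned}\widetilde\theta^o-\theta(u_0)&=\iota^\top\Gamma^*(\omega^o)^{-1}\frac13\sum_i\Xi_i(\omega^o)+o_P(\varepsilon_n)\\
&=\{\widehat{\mathcal O}(f)-\widehat{\mathcal E}(\alpha f)\}+\widehat{\mathcal E}\{fA_1(\theta-q^\top\beta^*)\}+o_P(\varepsilon_n).\end{aligned} \tag{21}$$

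Let $B_n$ be the expectation of the second term in the last line. By (18) it satisfies the stated bound. By (12), that term equals $B_n+o_P(\varepsilon_n)$.

The first term is the terminal value of a martingale, and its variance is $\sigma_n^2=\mathcal E(\alpha f^2)/n$. The matrices $\Gamma^*(\omega^o)$ and $b\,\mathcal E\{\alpha k_b^2qq^\top(\omega^o)^2\}$ have eigenvalues bounded above and away from zero. Hence $\sigma_n^2\asymp(nb)^{-1}$.

The jumps of the martingale are at most $C/(nb)=o(\sigma_n)$. Its predictable variation has mean $\sigma_n^2$ and, by (12), variance at most $C(nb)^{-3}=o(\sigma_n^4)$. By the martingale central limit theorem, martingales with uniformly vanishing jumps and terminal predictable variation tending to one in probability have asymptotically standard normal terminal values; see Andersen, Borgan, Gill and Keiding [(1993), Theorem II.5.1]. This proves (7).

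If $s>0$, the functions $e(\cdot,v)$ and $\alpha(\cdot,v)$ are equicontinuous, uniformly in $v$ and in the law. Replacing their argument by $u_0$ in the two matrices above gives (8). ∎

### Proof of Theorem 3

Condition (10) is equivalent to $\delta_n=o(\varepsilon_n)$.

*Sufficiency.* Consider any sequence $P_n\in\mathcal P_d$. Under (10), $\lambda\to0$ and $\Delta_n=o(\varepsilon_n)$. Apply (19) to $\omega_i-\omega^o$ and use Lemma 2. This gives

$$\Xi_i(\omega_i)=\Xi_i(\omega^o)+o_P(\varepsilon_n),\qquad \Gamma^*(\bar\omega)=\Gamma^*(\omega^o)+o_P(1).$$

By (20), $\widetilde\theta$ has the same expansion (21) as the oracle. Since the sequence $P_n$ was arbitrary, (9) follows.

*Necessity.* Suppose that $\delta_n\ge c'\varepsilon_n$ along a subsequence, for some $c'>0$, and that $T_n$ satisfies (9). Along this subsequence $\log 2d$ is at least a positive power of $n$, so $d\ge n^2$ eventually. Use the laws of Section 5 with

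$$J=\max\big\{\lceil2/\lambda\rceil,\ \lceil\varepsilon_n^{-(2\rho+1)/(2\rho)}\rceil\big\}.$$

Then $J\to\infty$ and $2/\lambda\le J\le3\sqrt n$. By Lemma 4, the total variation distance between $\bar P$ and $P_0^n$ tends to zero. By (16), $|\theta_*-\theta_0|/\varepsilon_n$ is bounded away from zero.

Lemma 5 gives $[\theta]_r\to0$, so $B_n=o(\varepsilon_n)$ under all these laws. By Theorem 2 and (9), $\{T_n-\theta(u_0)\}/\sigma_n$ is asymptotically standard normal under $P_0$, and under $P_S$ uniformly in $S$. In each case $\sigma_n\asymp\varepsilon_n$.

Consequently $P_0^n(T_n\le\theta_0)\to1/2$. On the other hand, $P_S^n(T_n\le\theta_0)$ stays away from $1/2$, on the same side for every $S$. The same is then true of $\bar P(T_n\le\theta_0)$, which contradicts the convergence in total variation. ∎
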